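# FROM HARD TO SOFT CLASSIFICATION WITH A FIXED SLOWLY VARYING KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** The support vector machine (SVM) is the hard end of the family of Large-margin Unified Machines (LUMs). We show that a fixed continuous kernel can make it soft. Let $K$ be a scale mixture of Gaussian kernels. Let the inputs be independent, not necessarily identically distributed, with uniformly bounded densities on a cube, a sphere or another compact Ahlfors regular set. We prove that the clipped output of the hard-margin SVM converges to the regression function on all such problems if and only if $K(x,x)-K(x,u)$ varies slowly as $|x-u|\to0$. With such a kernel, a machine that has no tuning parameter and fits every noisy label is Bayes consistent and estimates class probabilities in fixed dimension. For these kernels we also find the limits of regularized LUMs through the transition from hard to soft. Finally, for i.i.d. samples with a nonatomic marginal and noise bounded away from zero, no fixed strictly positive definite Mercer kernel gives the hard-margin SVM a mean square error $O((\log n)^{-1-\eta})$ with $\eta>0$. On the problems above with a Hölder regression function, an explicit kernel gives $O((\log\log n)^2/\log n)$.

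**Keywords:** hard and soft classification; LUM loss; benign overfitting; sampling with non-identical distributions; reproducing kernel Hilbert spaces

**2010 MR Subject Classification:** 62H30; 62G20; 68T05

## 1 Introduction

Soft classifiers estimate the class conditional probability, or equivalently the regression function $f_\rho(x)=2\,\mathrm{Prob}(y=1\mid x)-1$. Hard classifiers estimate only the sign of $f_\rho$ [1]. The Large-margin Unified Machines of [2] join the two groups through a threshold in the loss.

**Definition 1.1** Fix $a>0$. For $0\le c<\infty$ the LUM loss is
$$V^c(u)=\begin{cases}1-u,& u\le \frac c{1+c},\\[2pt] \frac1{1+c}\Big(\frac a{(1+c)u-c+a}\Big)^a,& u>\frac c{1+c}.\end{cases}$$
For $c=\infty$ it is the hinge loss $(1-u)_+$, and $\frac c{1+c}$ is read as $1$.

When the regularization parameter tends to zero slowly, the output of the SVM tends to the sign of $f_\rho$ [3, 4], so the probabilities are lost. Kernel LUMs with finite $c$ were analysed in [5]. To reach the soft end of the family, Wang [6] lets $c$ decrease to zero during online learning with non-identical sampling. In all this work the loss decides whether a machine is hard or soft. We ask whether the kernel can decide it. The extreme case is the hard-margin SVM, which has no regularization and fits every label.

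Most results in fixed dimension suggest that such a machine must fail. Kernel interpolation of noisy data is inconsistent for Laplace kernels [7], for ranges of Sobolev kernels [8, 9], and for a class of periodic kernels on grids [10]. Under spectral and embedding assumptions it has no polynomial rate [11]. Haas et al. [9] obtain consistency by adding a narrow spike to the kernel, but their kernel changes with the sample size.

On the other side, eigenvalues of order $k^{-1}(\log k)^{-\beta}$ with $\beta>1$ give consistent interpolation when the features are independent and sub-Gaussian [12]. Spectral criteria for kernel regression were predicted in [13, 14] by treating the eigenfunctions as Gaussian variables. Barzilai and Shamir [15] proved least squares upper bounds without independence, using the fact that slowly decaying eigenvalues act as a ridge. For linear models with many weak features, Shamir [16] and Zhou et al. [17] showed that overfitting replaces the training loss by a squared hinge loss or a Moreau envelope. We borrow this idea, and also the splitting of a kernel into a smooth part and a spiky part [9, 12, 15].

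Our first result is a necessary and sufficient condition. Among fixed mixtures of Gaussian kernels, the hard-margin SVM estimates $f_\rho$ on all problems with bounded densities on regular sets exactly when the kernel is slowly varying at the diagonal. To our knowledge, no fixed continuous kernel was known to have this property. The same criterion holds for minimum-norm interpolation of binary labels. Nothing is assumed about eigenfunctions.

The second result describes the passage from hard to soft for these kernels. Weakening the regularization lowers the effective threshold from $\frac c{1+c}$ to $(\frac c{1+c}-\gamma)_+$, where $\gamma$ is explicit. The threshold thus varies even when the loss is fixed.

The third result is the price of using one kernel for all sample sizes. For every strictly positive definite Mercer kernel, nonatomic i.i.d. inputs and noise bounded away from zero, the hard-margin error cannot be $O((\log n)^{-1-\eta})$. One explicit kernel attains the exponent $1$, up to iterated logarithms, on regular problems with Hölder $f_\rho$.

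Section 2 gives the setting and the theorems. Section 3 contains the key lemmas, and Section 4 proves the main results. Section 5 treats the explicit kernel, and Section 6 concludes. A sample error estimate is proved in the Appendix.

## 2 Backgrounds and Main Results

### 2.1 Sampling with Non-identical Distributions

Let $X\subset\mathbb R^N$ be compact and $Y=\{-1,1\}$. The samples $z_t=(x_t,y_t)$ are independent, $x_t$ has law $\rho_X^{(t)}$, and $\mathbb E(y_t\mid x_t)=f_\rho(x_t)$ for a measurable function $f_\rho$.

**Definition 2.2** The problem is *regular* of dimension $d>0$ if there are a probability measure $\nu$ on $X$ and a constant $A\ge1$ such that
$$A^{-1}r^d\le\nu(B(x,r))\le Ar^d\quad(x\in X,\ 0<r\le1),\qquad \rho_X^{(t)}\le A\nu\quad(t\ge1).$$

In a regular problem $d\le N$ and the inputs are almost surely distinct. For $r\le1$ the set $X$ has an $r$-net of at most $Cr^{-d}$ points, and
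$$\int_X e^{-s|x-u|^2}d\nu(u)\le Cs^{-d/2}\qquad(x\in X,\ s>0).\tag{2.1}$$

The marginals need not converge. Errors are measured under $\bar\rho_n=\frac1n\sum_{t\le n}\rho_X^{(t)}$, which equals $\rho_X$ for identical sampling. If $\rho_X^{(t)}\to\rho_X$ in total variation, our consistency statements also hold under $\rho_X$, because the errors are bounded.

### 2.2 The Reproducing Kernel Hilbert Space

**Definition 2.3** A *Gaussian mixture kernel* is
$$K(x,u)=\int_{[0,\infty)}e^{-s|x-u|^2}d\mu(s),$$
where $\mu$ is a finite measure with $\mu((0,\infty))>0$. Put $\psi(r)=\int(1-e^{-sr^2})d\mu(s)$, so that $K(x,x)-K(x,u)=\psi(|x-u|)$. The kernel is *slowly varying* if $\psi(2r)/\psi(r)\to1$ as $r\to0$.

The Gaussian, Laplace, Matérn and inverse multiquadric kernels are Gaussian mixtures, and none of them is slowly varying. A slowly varying example, verified in Section 5, is
$$K_*(x,u)=1-\frac1{\log(e+|x-u|^{-2})},\qquad K_*(x,x)=1.\tag{2.2}$$

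A Gaussian mixture kernel is continuous and has invertible Gram matrices at distinct points. Its reproducing kernel Hilbert space $\mathcal H_K$ is dense in $C(X)$ [18]. For any sum of kernels $K=K'+K''$ we have [19]
$$\|f\|_K^2=\min\{\|g\|_{K'}^2+\|h\|_{K''}^2:\ f=g+h\}.\tag{2.3}$$

### 2.3 Some Conventions

The letter $C$ denotes constants that do not depend on $n$. Let $\pi_M$ be the projection of $\mathbb R$ onto $[-M,M]$, and let $\pi=\pi_1$. We write $P_n\ell=\frac1n\sum_{t\le n}\ell(z_t)$, and $P$ for integration against the average law of $z_1,\dots,z_n$. The excess misclassification error of $\operatorname{sgn}f$ is
$$\mathcal R_n(f)=\int_{\{\operatorname{sgn}f\ne\operatorname{sgn}f_\rho\}}|f_\rho|\,d\bar\rho_n\le\|\pi f-f_\rho\|_{L^2(\bar\rho_n)}.$$
We put $\omega(v)=v\log(e+1/v)$, which is increasing and subadditive.

The Moreau envelope of the loss is $V^c_\gamma(u)=\min_v\{V^c(u+v)+v^2/(2\gamma)\}$, with $V_0^c=V^c$. For $\gamma>0$ it is differentiable, and $\alpha=\alpha(u)=-(V^c_\gamma)'(u)\in[0,1]$ is characterized by $-\alpha\in\partial V^c(u+\gamma\alpha)$. Hence, for all $v\in\mathbb R$,
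$$V^c_\gamma(u)=V^c(u+\gamma\alpha)+\tfrac\gamma2\alpha^2,\qquad V^c(u+v)\ge V^c_\gamma(u)+\tfrac\gamma2\alpha^2-\alpha v.\tag{2.4}$$
For the hinge loss, $\alpha(u)=\min\{1,(1-u)_+/\gamma\}$.

**Proposition 2.4** Let $0\le\gamma<\infty$ and $0<|p|<1$. The function $(1+p)V^c_\gamma(u)+(1-p)V^c_\gamma(-u)$ has a unique minimizer $F_{c,\gamma}(p)$, which has the sign of $p$. Moreover
$$F_{c,\gamma}(0+)=\Big(\frac c{1+c}-\gamma\Big)_+,\qquad F_{\infty,\gamma}(p)=\operatorname{sgn}(p)\max\Big\{|p|,\ 1-\gamma\frac{1-|p|}{1+|p|}\Big\}.\tag{2.5}$$

**Proof** The case $c=\infty$, $\gamma=0$ is elementary. In all other cases $\alpha=-(V_\gamma^c)'$ is continuous, non-increasing, positive for $u<1$, and tends to $0$ at $+\infty$. It equals $1$ exactly for $u\le\frac c{1+c}-\gamma$, and it takes each value in $(0,1)$ once.

By symmetry let $p>0$. The minimizers solve $(1+p)\alpha(u)=(1-p)\alpha(-u)$. The left side is larger for $u\le0$ and smaller for large $u$. So a solution exists, is positive and satisfies $0<\alpha(u)<1$, which makes it unique.

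As $p\downarrow0$ the solution decreases to some $u_0\ge(\frac c{1+c}-\gamma)_+$ with $\alpha(u_0)=\alpha(-u_0)$. If $u_0>0$, this common value must be $1$. This gives the first formula. The second follows by substitution. ∎

We set $F_{\infty,\infty}(p)=p$.

### 2.4 Learning Algorithms for Classification

**Definition 2.5** For $\lambda>0$ the kernel LUM is
$$f_{n,\lambda}^c=\arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{t=1}^nV^c(y_tf(x_t))+\frac\lambda2\|f\|_K^2\Big\}.$$
The *hard-margin SVM* $f^\infty_{n,0}$ is the function of least norm with $y_tf(x_t)\ge1$ for all $t\le n$. Its error is
$$\mathcal E_n=\mathbb E\,\|\pi f^\infty_{n,0}-f_\rho\|^2_{L^2(\bar\rho_n)}.$$

Every statement below about the hard-margin SVM also holds, with the same proof, for the function of least norm with $f(x_t)=y_t$ for all $t\le n$.

### 2.5 The Main Results

**Theorem 2.6** For a Gaussian mixture kernel $K$ the following are equivalent.

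(i) $K$ is slowly varying.

(ii) $\mathcal E_n\to0$ for every regular problem, in every dimension.

(iii) $\mathcal E_n\to0$ for one problem with $\sup|f_\rho|<1$ whose inputs are uniform on the unit sphere of $\mathbb R^{d+1}$, for some integer $d\ge1$.

**Theorem 2.7** Let $K$ be a slowly varying Gaussian mixture kernel, and let the problem be regular of dimension $d$. Suppose that $\lambda_n\to0$, $c_n\to c\in[0,\infty]$ and
$$\frac{\psi(n^{-1/d})}{n\lambda_n}\to\gamma\in[0,\infty].$$
If $\gamma=\infty$, assume $c_n=\infty$ for all $n$; in this case $\lambda_n=0$ is allowed. Then $f_n=f^{c_n}_{n,\lambda_n}$ satisfies $\mathbb E\mathcal R_n(f_n)\to0$, and for every $\eta>0$,
$$\mathbb E\,\bar\rho_n\big\{x:\ 0<|f_\rho(x)|<1,\ |f_n(x)-F_{c,\gamma}(f_\rho(x))|>\eta\big\}\to0.$$

By (2.5), the limit of the SVM is $\operatorname{sgn}f_\rho$ when $\gamma=0$. Its jump at $f_\rho=0$ closes at $\gamma=1$, and the limit is $f_\rho$ itself when $\gamma\ge2$. Passing to subsequences shows that, with these kernels, the SVM is Bayes consistent on regular problems for *every* sequence $\lambda_n\to0$.

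**Theorem 2.8** (a) Let $K$ be any Mercer kernel on a compact metric space. Suppose that the samples are i.i.d., the Gram matrices are almost surely invertible, and $\sup|f_\rho|<1$. Then
$$\sum_{n}\frac{\mathcal E_n\log(e+1/\mathcal E_n)}n=\infty.$$
In particular, for every $\eta>0$ we have $\mathcal E_n\ge(\log n)^{-1-\eta}$ for infinitely many $n$.

(b) For the kernel $K_*$ and any regular problem with Hölder continuous $f_\rho$,
$$\mathcal E_n=O\big((\log\log n)^2/\log n\big).$$

## 3 Key Analysis and Conclusions

In Lemmas 3.9–3.12 the kernel is a slowly varying Gaussian mixture, the problem is regular, and $n$ is large. Put
$$\tau(S)=\mu((S,\infty)),\qquad S_n=n^{2/d},\qquad\tau_n=\tau(S_n).$$
Let $K_{>S}$ be the part of the mixture with $s>S$. We split $K=K_-+K_+$ with $K_+=K_{>S_n}$. The corresponding spaces are $\mathcal H_\pm$, with norms $\|\cdot\|_\pm$, and $\psi_-$ is the function $\psi$ of $K_-$. Define
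$$\varepsilon_n=\sup_{S\ge S_n}\frac1{\tau(S)}\int_{s>S}\Big(\frac Ss\Big)^{d/8}d\mu(s),\qquad \delta_n=\inf_{0<r\le1}\Big\{\frac{r^{-d}}n+\frac{\psi_-(r)}{\tau_n}\Big\}.$$

**Lemma 3.9** We have $\tau(S)\sim\psi(S^{-1/2})$ as $S\to\infty$. Also $\varepsilon_n\to0$ and $\delta_n\to0$.

**Proof** Since $t\le2(1-e^{-t})$ on $[0,1]$,
$$(1-e^{-Sr^2})\tau(S)\le\psi(r)\le\tau(S)+2Sr^2\psi(S^{-1/2}).$$
Take $r=RS^{-1/2}$, with $R$ large on the left and small on the right. As $\psi$ is monotone, $\psi(r)\sim\psi(S^{-1/2})$ for each fixed $R$, and the first claim follows. In particular $\tau$ is positive and slowly varying at infinity.

For $R>1$, the expression inside the supremum defining $\varepsilon_n$ is at most $1-\tau(RS)/\tau(S)+R^{-d/8}$. So $\varepsilon_n\to0$. For $r=Rn^{-1/d}$ we have $\psi_-(r)\le\psi(r)-(1-e^{-R^2})\tau_n$. Hence $\limsup\delta_n\le R^{-d}+e^{-R^2}$ for every $R$. ∎

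The next lemma shows that, on bounded data, $K_+$ acts like a multiple of the identity. This needs proof, because close pairs of inputs can make its Gram matrix badly conditioned.

For $v\in\mathbb R^n$ write $\|v\|_p=(\frac1n\sum|v_i|^p)^{1/p}$. Let $S^{(k)}=2^{16k/d}S_n$ for $k\ge0$, and write the Gram matrix of $K_{>S^{(k)}}$ as $\tau(S^{(k)})(I+E_k)$. The matrix $E_k$ has non-negative entries and zero diagonal. Let $e^k$ be its vector of row sums, and put
$$Z=\sum_{k\ge0}2^k\|e^k\|_4.$$

**Lemma 3.10** We have $\mathbb EZ\le C\varepsilon_n$. On the event $\{Z\le\frac12\}$, for every $v\in\mathbb R^n$ there is $h\in\mathcal H_+$ with $h(x_i)=v_i$ for all $i$ and
$$\frac{\tau_n}n\|h\|_+^2\le\|v\|_2^2+600Z\|v\|_\infty^2.$$

**Proof** Let $s>S_n$. Given $x_i$, the sum $\sum_{j\ne i}e^{-s|x_i-x_j|^2}$ has independent terms in $[0,1]$. By (2.1) its mean $m$ is at most $C(S_n/s)^{d/2}$. Its fourth moment is therefore at most $m+7m^2+6m^3+m^4\le C(S_n/s)^{d/2}$. Minkowski's inequality gives
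$$\mathbb E\|e^k\|_4\le\frac C{\tau(S^{(k)})}\int_{s>S^{(k)}}(S_n/s)^{d/8}d\mu(s)\le C4^{-k}\varepsilon_n,$$
which proves the first claim.

Let $[v]^2=\frac1nv^\top(I+E_0)^{-1}v$. This is the least value of $\frac{\tau_n}n\|h\|_+^2$ among interpolants of $v$. The function $\sum_jv_jK_{>S^{(k)}}(x_j,\cdot)/\tau(S^{(k)})$ interpolates $(I+E_k)v$. For large $n$, slow variation gives $\tau_n/\tau(S^{(k)})\le(3/2)^k$ for all $k$. Since $v^\top E_kv\le\sum_ie_i^kv_i^2$, we obtain from (2.3)
$$[(I+E_k)v]^2\le(3/2)^k\big(\|v\|_2^2+\|e^k\|_4\|v\|_4^2\big).\tag{3.1}$$

Let $\Theta=\sup\{[v]:\|v\|_4\le1\}$, which is finite, and suppose $Z\le\frac12$. Split a vector with $\|v\|_4\le1$ as $v=\sum_kv^k$. Here $v^0$ keeps the entries of modulus at most $1$, and $v^k$ keeps those of modulus in $(2^{k-1},2^k]$. Then $\|v^k\|_2^2\le4^{1-k}$, so (3.1) gives $[(I+E_k)v^k]^2\le5(3/4)^k$. Moreover
$$v=\sum_k(I+E_k)v^k-\sum_kE_kv^k,\qquad\Big\|\sum_kE_kv^k\Big\|_4\le Z\le\tfrac12.$$
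Thus $\Theta\le17+\Theta/2$, that is, $\Theta\le34$.

Finally, $(I+E_0)^{-1}=I-E_0+E_0(I+E_0)^{-1}E_0$. For every $v$ this gives
$$[v]^2\le\|v\|_2^2+(Z+34^2Z^2)\|v\|_\infty^2,$$
and the lemma follows. ∎

Now let $f_n=f^{c_n}_{n,\lambda_n}$ and $\Lambda_n=\lambda_n+\tau_n/n$. If $\lambda_n>0$, put $\gamma_n=\tau_n/(n\lambda_n)$ and $W_n=(1+\gamma_n)V^{c_n}_{\gamma_n}$. If $\lambda_n=0$, put $W_n(u)=\frac12(1-u)_+^2$. Write $f_n=g+h$, with $g\in\mathcal H_-$ and $h\in\mathcal H_+$ attaining the minimum in (2.3). The smooth part $g$ nearly solves a regularized problem for the loss $W_n$.

**Lemma 3.11** Let $g_0\in\mathcal H_-$, and assume one of the following.

(A) $c_n=\infty$, $M=1$ and $|g_0|\le1$.

(B) $\lambda_n>0$, the sequence $\gamma_n$ is bounded, and $M>0$.

Put $U=P_nW_n(yg_0(x))+\frac{\Lambda_n}2\|g_0\|_-^2+CZ$, with a suitable $C$ independent of $g_0$. Then on $\{Z\le\frac12\}$,
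$$P_nW_n(y\,\pi_Mg(x))+\frac{\Lambda_n}2\|g\|_-^2\le U+W_n(M),\qquad\|h\|_{L^2(\nu)}^2\le C\varepsilon_nU.\tag{3.2}$$

**Proof** For every $\beta\in\mathbb R^n$, expanding $\|h-\tau_n^{-1}\sum_i\beta_iK_+(x_i,\cdot)\|_+^2\ge0$ gives
$$\frac{\tau_n}{2n}\|h\|_+^2\ge\frac1n\sum_i\beta_ih(x_i)-\frac12\|\beta\|_2^2-\frac Z2\|\beta\|_\infty^2.\tag{3.3}$$

*The case $\lambda_n=0$.* Use Lemma 3.10 to choose $h_0$ with $h_0(x_i)=y_i-g_0(x_i)$. Then $g_0+h_0$ interpolates the labels, so $\frac{\Lambda_n}2\|f_n\|_K^2\le U$. Next take $\beta_i=y_i-\pi g(x_i)$. The margin constraints imply $\beta_ih(x_i)\ge\beta_i^2$. So (3.3) gives
$$\tfrac{\Lambda_n}2\|h\|_+^2\ge P_nW_n(y\,\pi g(x))-2Z.$$
The first inequality of (3.2) follows after enlarging $C$.

*The case $\lambda_n>0$.* Let $\Phi$ be $1+\gamma_n$ times the minimal value in Definition 2.5, and note that $(1+\gamma_n)\lambda_n=\Lambda_n$. Let $\alpha$ be the function in (2.4) for $c_n$ and $\gamma_n$. Every value of $\alpha$ used below satisfies $(1+\gamma_n)\gamma_n\alpha^2\le C$. This is clear in case (B). In case (A) the arguments lie in $[-1,1]$, where $\alpha\le\min\{1,2/\gamma_n\}$.

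Use Lemma 3.10 to choose $h_0$ with $h_0(x_i)=y_i\gamma_n\alpha(y_ig_0(x_i))$. Comparing $f_n$ with $g_0+h_0$ and using the identity in (2.4), we get
$$\tfrac{\Lambda_n}2\|f_n\|_K^2\le\Phi\le U.$$

For a lower bound on $\Phi$, let $u_i=y_i\pi g(x_i)$ in case (A) and $u_i=y_ig(x_i)$ in case (B). With $\alpha_i=\alpha(u_i)$,
$$V^{c_n}(y_if_n(x_i))\ge V^{c_n}_{\gamma_n}(u_i)+\tfrac{\gamma_n}2\alpha_i^2-\alpha_iy_ih(x_i).$$
If $y_ig(x_i)\le u_i$, this follows from (2.4) because the loss is non-increasing. Otherwise we are in case (A) with $u_i=1$, and the right side is zero. Average over $i$, and add (3.3) with $\beta_i=\gamma_n\alpha_iy_i$, divided by $\gamma_n$. This yields
$$\Phi\ge\frac1n\sum_iW_n(u_i)+\frac{\Lambda_n}2\|g\|_-^2-CZ.$$
Since $W_n(\pi_Mu)\le W_n(u)+W_n(M)$, the first inequality of (3.2) follows.

*The bound on $h$.* By (2.1) and the Schur test, the integral operator of $K_+$ on $L^2(\nu)$ has norm at most
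$$C\int_{s>S_n}s^{-d/2}d\mu(s)\le C\varepsilon_n\tau_n/n\le C\varepsilon_n\Lambda_n.$$
In both cases $\Lambda_n\|h\|_+^2\le2U$, which gives the second inequality. ∎

**Lemma 3.12** Let $\chi(z,u)$ be measurable, bounded by $B$ and $B$-Lipschitz in $u$, with $\chi(z,u)=\chi(z,\pi_Mu)$. Put $\ell_g(z)=\chi(z,g(x))$. For every $\theta>0$,
$$\mathbb E\sup_{g\in\mathcal H_-}\big\{(P-P_n)\ell_g-\theta P\ell_g^2-\theta\Lambda_n\|g\|_-^2\big\}_+\le C\omega(\delta_n),$$
where $C$ depends only on $B,M,\theta,A$ and $d$.

The proof is in the Appendix. The last lemma is the source of both negative results. It shows that an accurate hard-margin SVM prevents the mean ridge leverage from falling when the sample is doubled.

**Lemma 3.13** Assume the hypotheses of Theorem 2.8(a), with $|f_\rho|\le1-b$ and $b>0$. Let $G_n$ be the Gram matrix, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the integral operator of $K$ on $L^2(\rho_X)$. For $\xi>0$ and $t\ge0$ put
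$$L_n(\xi)=\frac1n\mathbb E\operatorname{tr}\big[G_n(G_n+\xi I)^{-1}\big],\qquad\vartheta(t)=\sum_{i>t}\sigma_i.$$
Then $L_n(\xi)$ is non-increasing in $n$, and for $n\ge2$,
$$L_n(\xi)\le\frac tn+\frac{\vartheta(t)}{\vartheta(t)+\xi},\tag{3.4}$$
$$\Delta_n:=\sup_{\xi>0}\{L_n(\xi)-L_{2n}(\xi)\}\le C\Big\{\omega(\mathcal E_n)+\omega(\mathcal E_{n-1})+\frac1n\Big\}.\tag{3.5}$$

**Proof** By Mercer's theorem, $G_n$ is a matrix of rank at most $t$ plus a positive semi-definite matrix of expected trace $n\vartheta(t)$. Weyl's inequality and the concavity of $s/(s+\xi)$ give (3.4).

*Step 1.* Draw further inputs $x_{n+1},\dots,x_{2n}$, and split $G_{2n}$ into $n\times n$ blocks $G_{ij}$. The matrix $T=G_{21}G_{11}^{-1}$ maps the values of a function in $\operatorname{span}\{K(x_i,\cdot):i\le n\}$ on the first half to its values on the second half. Put
$$m=\operatorname{tr}\big[T^\top T(I+T^\top T)^{-1}\big].$$
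Let $R=\xi(G_{2n}+\xi I)^{-1}$, $R'=\xi(G_{11}+\xi I)^{-1}$ and $T_\xi=T(I-R')$. Block inversion gives
$$R_{11}-R'=T_\xi^\top R_{22}T_\xi.$$
This matrix is positive semi-definite, and it is bounded above both by $I$ and by $T_\xi^\top T_\xi$. Its $j$-th eigenvalue is therefore at most $\min\{1,s_j^2\}$, where $s_j$ is the $j$-th singular value of $T$. Taking traces and using exchangeability, we get
$$0\le L_n(\xi)-L_{2n}(\xi)\le2\,\mathbb Em/n.\tag{3.6}$$
The same identity with one extra input shows that $L_{n+1}\le L_n$.

*Step 2.* Let $f=f^\infty_{n,0}$. Its values at the $2n$ inputs form a vector in the graph $\Gamma=\{(v,Tv):v\in\mathbb R^n\}$. Put
$$J=\{i\le2n:|f(x_i)|>1\},\qquad\zeta=(y_1,\dots,y_n,f_\rho(x_{n+1}),\dots,f_\rho(x_{2n})).$$
For $i>n$, Markov's inequality gives $\mathrm{Prob}(i\in J)\le\mathcal E_n/b^2$. If $i\le n$ lies in $J$, its constraint is inactive, so deleting $z_i$ leaves $f$ unchanged. Hence $\mathrm{Prob}(i\in J)\le\mathcal E_{n-1}/b^2$ for $i\le n$. Thus
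$$q:=\mathbb E|J|/(2n)\le(\mathcal E_n+\mathcal E_{n-1})/b^2.$$
For $D\subset\{1,\dots,2n\}$ let $d_D$ be the Euclidean distance from $\zeta$ to $\Gamma+\mathbb R^D$, where $\mathbb R^D$ consists of the vectors supported on $D$. Outside $J$ we have $f(x_i)=y_i$ for $i\le n$ and $f(x_i)=\pi f(x_i)$ for $i>n$. Therefore $\mathbb Ed_J^2\le n\mathcal E_n$.

*Step 3.* Condition on all the inputs and fix $D$. Let $Q_D$ be the orthogonal projection onto $(\Gamma+\mathbb R^D)^\perp$. The first $n$ diagonal entries of $Q_\emptyset$ sum to $m$, and $Q_\emptyset-Q_D$ is a projection of rank at most $|D|$. The labels are independent with variance at least $b$. So the conditional mean $m_D$ of $d_D^2$ satisfies
$$m_D\ge b(m-|D|).$$

The distance $d_D$ is a convex $1$-Lipschitz function of the labels. By Talagrand's inequality [20, Chapter 7], such a function of independent variables in $[-1,1]$ differs from its median by more than $s$ with probability at most $4e^{-s^2/16}$. Hence $H_D=(d_D-\sqrt{m_D})^2$ satisfies $\mathbb Ee^{H_D/C_0}\le2$ for an absolute constant $C_0$.

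To pass to the random set $J$, let $w(D)=q^{|D|}(1-q)^{2n-|D|}$. Jensen's inequality gives
$$\frac{\mathbb EH_J}{C_0}\le\log\sum_Dw(D)\,\mathbb Ee^{H_D/C_0}+\mathbb E\log\frac1{w(J)}\le\log2+2nq\log\frac eq.$$
Finally, $b(m-|J|)\le m_J\le2d_J^2+2H_J$. Taking expectations and using (3.6) proves (3.5). ∎

## 4 The Proof of the Main Results

**Proof of Theorem 2.6** The implication (ii)⇒(iii) is trivial.

*(i)⇒(ii).* Let $\chi(z,u)=(y-\pi u)^2-(y-f_\rho(x))^2$. Then
$$P\ell_g=\|\pi g-f_\rho\|^2_{L^2(\bar\rho_n)},\qquad|\ell_g|\le4|\pi g-f_\rho|,\qquad P\ell_g^2\le16P\ell_g.$$
Let $\Xi$ be the supremum in Lemma 3.12 with $\theta=1/32$. On $\{Z\le\frac12\}$, Lemma 3.11(A) gives
$$\tfrac12P\ell_g\le P_n\ell_g+\Lambda_n\|g\|_-^2+\Xi\le P_n\ell_{g_0}+\Lambda_n\|g_0\|_-^2+CZ+\Xi.$$
We have $|\pi f_n-\pi g|\le|h|$, and (3.2) bounds $h$. The event $\{Z>\frac12\}$ has probability at most $C\varepsilon_n$, and the squared error never exceeds $4$. Hence, for every $g_0\in\mathcal H_-$ with $|g_0|\le1$,
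$$\mathcal E_n\le C\Big\{\|g_0-f_\rho\|_{L^1(\nu)}+\frac{\tau_n}n\|g_0\|_-^2+\varepsilon_n+\omega(\delta_n)\Big\},\tag{4.1}$$
where $C$ does not depend on $g_0$.

Fix $S$ with $\mu((0,S])>0$, and let $\mathcal H_0$ be the space of the kernel $K-K_{>S}$. It is dense in $C(X)$, so some $g_0\in\mathcal H_0$ with $|g_0|\le1$ makes the first term as small as we wish. By (2.3), $\|g_0\|_-$ stays bounded as $n\to\infty$. Lemma 3.9 now gives $\mathcal E_n\to0$.

*(iii)⇒(i).* Let $\nu$ be the uniform measure on the sphere. By (3.5), $\Delta_n\to0$. We first show that $\vartheta$ is slowly varying at infinity.

Infinitely many $\sigma_i$ are positive, because the Gram matrices are invertible. So for large $t$ there is $\sigma>0$ with $\sum_i\min\{\sigma_i/\sigma,1\}=t$. Put $\xi=t\sigma$. Since $\sigma_i<\sigma$ for $i>t$, we have $\vartheta(t)\le\xi$.

Let $K'$ be obtained from $K$ by replacing each $\sigma_i$ with $\min\{\sigma_i,\sigma\}$. The eigenspaces are invariant under rotations, so $K'(x,x)=\xi$ for all $x$. Also $\iint K'^2\,d\nu\,d\nu\le\sigma\xi$. The Gram matrix $G'$ of $K'$ therefore satisfies
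$$G'\preceq G_n,\qquad\operatorname{tr}(G'/\xi-I)=0,\qquad\tfrac1n\mathbb E\operatorname{tr}(G'/\xi-I)^2\le n/t.$$
Since $\frac s{1+s}\ge\frac12+\frac{s-1}4-\frac{(s-1)^2}4$ for $s\ge0$, we get $L_n(\xi)\ge\frac12-\frac n{4t}$.

Fix $0<\eta<1$. Take $n=\lfloor\eta t\rfloor$ and a fixed $j$ with $2^j\ge4/\eta^2$. By (3.4), for large $t$,
$$\frac12-\frac\eta4-\sum_{i<j}\Delta_{2^in}\le L_{2^jn}(\xi)\le\eta+\frac{\vartheta(2t)}{\vartheta(2t)+\vartheta(t)}.$$
Letting $t\to\infty$ and then $\eta\to0$ gives $\vartheta(2t)/\vartheta(t)\to1$.

It remains to prove that $\psi(r)\sim\vartheta(r^{-d})$. For integer $k$, the number $\vartheta(k)$ is the least mean squared distance from $K(x,\cdot)$ to a $k$-dimensional subspace of $\mathcal H_K$. Partition the sphere into at most $Cr^{-d}$ cells of diameter at most $r$, and use the span of the cell averages of $K(x,\cdot)$. Since $\|K(x,\cdot)-K(u,\cdot)\|_K^2=2\psi(|x-u|)$, the variance within each cell is at most $\psi(r)$. Hence
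$$\psi(r)\ge\vartheta(Cr^{-d})\sim\vartheta(r^{-d}).$$

For the other direction, the eigenvalues of $K_{>S}$ are dominated by those of $K$. They sum to $\tau(S)$, and by (2.1) each is at most $C\tau(S)S^{-d/2}$. So $\vartheta(\eta S^{d/2})\ge(1-C\eta)\tau(S)$ for every $\eta>0$, which gives $\tau(S)\le(1+o(1))\vartheta(S^{d/2})$.

Karamata's Abelian theorem [21, §1.7] states that a bounded slowly varying function $l$ satisfies $\int_0^\infty l(vS)e^{-v}dv\sim l(S)$. Therefore
$$\psi(r)=\int_0^\infty\tau(v/r^2)e^{-v}dv\le(1+o(1))\vartheta(r^{-d})+O(r^2).$$
The last term is $o(\vartheta(r^{-d}))$ by slow variation. This proves (i). ∎

**Proof of Theorem 2.7** By Lemma 3.9, $\tau_n/(n\lambda_n)\to\gamma$. If $\gamma<\infty$, let $W=(1+\gamma)V^c_\gamma$, fix any $M>0$, and use Lemma 3.11(B). Then $W_n\to W$ locally uniformly. If $\gamma=\infty$, let $W(u)=\frac12(1-u)_+^2$ and $M=1$, and use Lemma 3.11(A). Then $W_n\to W$ uniformly on $[-1,1]$. In both cases the functions $\chi(z,u)=W_n(y\,\pi_Mu)$ satisfy the conditions of Lemma 3.12 with one constant $B$.

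Put
$$\phi_x(u)=\mathbb E(W(yu)\mid x),\qquad\mathcal D_n(f)=\int\big(\phi_x(f(x))-\inf\phi_x\big)d\bar\rho_n(x).$$
Fix $\theta\le\frac12$ and $g_0\in\mathcal H_0$, with $|g_0|\le1$ if $\gamma=\infty$. Since $\Lambda_n\to0$, Lemmas 3.9–3.12 give
$$\limsup_n\mathbb E\mathcal D_n(\pi_Mf_n)\le A\int\big(\phi_x(g_0(x))-\inf\phi_x\big)d\nu(x)+\theta B^2+W(M).$$
The integral can be made arbitrarily small by approximating a bounded measurable near-minimizer of $\phi_x$ in $L^1(\nu)$. Letting $\theta\to0$ as well, we obtain
$$\limsup_n\mathbb E\mathcal D_n(\pi_Mf_n)\le W(M).\tag{4.2}$$

If $\gamma=\infty$, then (4.2) says that $\mathbb E\|\pi f_n-f_\rho\|^2_{L^2(\bar\rho_n)}\to0$. Since $\bar\rho_n\le A\nu$, both claims follow.

Let $\gamma<\infty$. Call $u$ *bad at $x$* if one of the following holds:

- $f_\rho(x)\ne0$ and $uf_\rho(x)\le0$;
- $0<|f_\rho(x)|<1$ and $|u-F_{c,\gamma}(f_\rho(x))|>\eta$.

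Let $\kappa(x)$ be the infimum of $\phi_x(u)-\inf\phi_x$ over bad $u$, and $\kappa(x)=\infty$ if there is none. Then $\kappa(x)>0$. For $0<|f_\rho(x)|<1$ this follows from Proposition 2.4 and convexity. For $|f_\rho(x)|=1$ it follows from $W(0)>0=\inf W$.

If $f_n(x)$ is bad, then so is $\pi_Mf_n(x)$, unless $x$ lies in
$$X_M=\{0<|f_\rho|<1,\ |F_{c,\gamma}(f_\rho)|+\eta\ge M\}.$$
By (4.2), for every $s>0$,
$$\limsup_n\mathbb E\bar\rho_n\{x:f_n(x)\text{ is bad}\}\le A\nu(X_M)+A\nu\{\kappa<s\}+W(M)/s.$$
Let $M\to\infty$ and then $s\to0$. The right side tends to zero, and both claims follow. ∎

**Proof of Theorem 2.8(a)** For fixed $\xi$, (3.4) shows that $L_n(\xi)\to0$. Since $\sum_{k/2<n\le k}1/n\ge\frac12$, for every $n_0\ge2$ we have
$$\sum_{n\ge n_0}\frac{\Delta_n}n\ge\sum_{n\ge n_0}\frac1n\sum_{k=n}^{2n-1}\big(L_k(\xi)-L_{k+1}(\xi)\big)\ge\frac12L_{2n_0}(\xi).$$
The Gram matrices are invertible, so $L_{2n_0}(\xi)\to1$ as $\xi\to0$. Every tail of $\sum\Delta_n/n$ is therefore at least $\frac12$, and the series diverges. By (3.5), $\sum\omega(\mathcal E_n)/n=\infty$. This series would converge if $\mathcal E_n<(\log n)^{-1-\eta}$ for all large $n$. ∎

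## 5 An Example

We first check that $K_*$ in (2.2) is a Gaussian mixture. The function $\varphi(t)=1/\log(e+1/t)$ is positive on $(0,\infty)$, is analytic off $(-\infty,0]$, and maps the upper half-plane into itself. Every such function is a Bernstein function [22, Theorem 6.2]. Since $\varphi(0+)=0$ and $\varphi(\infty)=1$, we have $\varphi(t)=\int(1-e^{-st})d\mu(s)$ for a probability measure $\mu$ on $(0,\infty)$. Thus $K_*$ is a Gaussian mixture with $\psi(r)=1/\log(e+r^{-2})$, and it is slowly varying.

**Proof of Theorem 2.8(b)** Lemma 3.9 gives $\tau(s)\sim1/\log s$. Since $e^{-t/4}-e^{-t}$ is bounded below by a positive constant on $[1,2]$,
$$\mu([s,2s])\le C\big\{\psi(s^{-1/2})-\psi(s^{-1/2}/2)\big\}\le C/\log^2(e+s).$$
Summing over dyadic intervals gives $\varepsilon_n\le C/\log n$.

Next take $r=(n^{-1}\log n)^{1/d}$ and use $\psi_-(r)\le\int_{s\le S_n}\min\{1,sr^2\}d\mu(s)$. The range $s\le1/r$ contributes at most $r$. By dyadic summation, the rest contributes at most $C(1+\log(S_nr^2))/\log^2n$. Hence
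$$\delta_n\le C\frac{\log\log n}{\log n},\qquad\omega(\delta_n)\le C\frac{(\log\log n)^2}{\log n}.$$

It remains to choose $g_0$ in (4.1). Let $\beta\in(0,1]$ be a Hölder exponent of $f_\rho$. Extend $f_\rho$ to a compactly supported $\beta$-Hölder function $\tilde f$ on $\mathbb R^N$ with $|\tilde f|\le1$. With $s_1=n^{1/(2N)}$ and $s_2=n^{1/N}\le S_n$, put
$$k(x)=\int_{(s_1,s_2]}e^{-s|x|^2}d\mu(s),\qquad g_0=\frac{k*\tilde f}{\int_{\mathbb R^N} k}.$$
The function $k/\int k$ is a mixture of Gaussian densities whose coordinate variances are at most $1/(2s_1)$. So $|g_0|\le1$ and $\|g_0-\tilde f\|_\infty\le Cs_1^{-\beta/2}$.

Since $\mu((s_1,s_2])\sim N/\log n$, we have $\int k\ge(C\sqrt n\log n)^{-1}$. By (2.3) and Young's inequality,
$$\|g_0\|_-^2\le\frac{\langle k*\tilde f,\tilde f\rangle_{L^2(\mathbb R^N)}}{(\int k)^2}\le C\sqrt n\log n.$$
The first two terms of (4.1) therefore decay polynomially, and the result follows. ∎

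For this kernel, Theorem 2.7 takes a simple form in terms of the usual SVM cost $1/(n\lambda_n)$. Take the cost to be $\frac{2\gamma}d\log n$ for $\gamma>0$, and constant for $\gamma=0$. On a region where the class probability is $0.6$, so that $f_\rho=1/5$, formula (2.5) gives the following limits.

| Cost | constant | $\frac1d\log n$ | $\frac2d\log n$ | $\frac4d\log n$ | hard margin |
|---|---|---|---|---|---|
| Limit of the output | $1$ | $2/3$ | $1/3$ | $1/5$ | $1/5$ |

## 6 Conclusions

Whether a large-margin machine is hard or soft depends on its kernel and its regularization as well as its loss. Among Gaussian mixture kernels, slow variation is exactly the condition under which the hard-margin SVM estimates class probabilities on all regular problems. For these kernels, the regularization path of the SVM passes from hard to soft classification, much as the LUM family does when its threshold decreases. With a fixed kernel and noise bounded away from zero, a hard-margin rate that holds for all $n$ can only be logarithmic.

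Three limitations remain. The necessity in Theorem 2.6 is proved on spheres, and it concerns the output rather than its sign; we do not claim that Bayes consistency alone forces slow variation. The two bounds in Theorem 2.8 differ by iterated logarithms. Finally, our results concern the minimizers in Definition 2.5, and not the one-pass iterates of [6].

## Appendix

**Proof of Lemma 3.12** Decreasing $\theta$ only increases the supremum, so assume $\theta\le1/B$. For large $n$ we have $1/n\le\delta_n\le1$. Below, $|\cdot|$ is the Euclidean norm.

*Step 1.* We use the offset symmetrization of [23]. Put $\tilde\chi=\chi-\theta\chi^2/2$ and define $\tilde\ell_g$ accordingly. Then $|\tilde\chi|\le2|\chi|$, the function $\tilde\chi$ is $2B$-Lipschitz in $u$, and
$$(P-P_n)\ell_g-\theta P\ell_g^2=(P-P_n)\tilde\ell_g-\tfrac\theta2(P+P_n)\ell_g^2\le(P-P_n)\tilde\ell_g-\tfrac\theta8(P+P_n)\tilde\ell_g^2.$$
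Replace $P$ by an independent copy of $P_n$, using Jensen's inequality. Then exchange each $z_i$ with its copy at random. With $\theta'=\theta/8$, $\chi_i=\tilde\chi(z_i,\cdot)$ and independent uniform signs $\epsilon_i$, the expectation in the lemma is at most $\frac2n\mathbb E\Psi$, where
$$\Psi=\sup_g\Big\{\sum_i\epsilon_i\chi_i(g(x_i))-\theta'\sum_i\chi_i(g(x_i))^2-\theta'n\Lambda_n\|g\|_-^2\Big\}_+.$$
From now on the sample is fixed.

*Step 2.* Let $G$ be the Gram matrix of $K_-$ divided by $n\Lambda_n$. Project each $K_-(x_i,\cdot)$ onto the span of the kernel functions at an $r$-net of $X$. Each residual has squared norm at most $2\psi_-(r)$. Since $n\Lambda_n\ge\tau_n$, Weyl's inequality shows that the eigenvalues $t_j$ of $G$ satisfy
$$\sum_j\min\{1,t_j\}\le\inf_{0<r\le1}\{Cr^{-d}+2n\psi_-(r)/\tau_n\}\le Cn\delta_n.$$

Let $\eta\in(0,1)$ be a small constant, chosen below. Let $F$ be the span of the eigenvectors with $t_j>\eta$, and let $G_0$ be the part of $G$ on $F^\perp$. Then
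$$k:=\dim F\le Cn\delta_n/\eta,\qquad\|G_0\|\le\eta,\qquad\operatorname{tr}G_0\le Cn\delta_n.$$
Every vector $(g(x_i))_i$ has the form $u+v$, where $u\in F$, $v=G_0^{1/2}w$ and $|w|^2\le n\Lambda_n\|g\|_-^2$. In particular $|v|^2\le\eta|w|^2$.

*Step 3.* By Haussler's bound [24], a $[0,1]$-valued class of pseudo-dimension $k$ has an $L^1$ $\delta$-net of size at most $e(k+1)(2e/\delta)^k$ for any probability measure. The set $\{\pi_{M+1}u:u\in F\}$ has pseudo-dimension at most $k$. So it has a $\delta_n$-net $\mathcal N$ for $\|\cdot\|_1$ with $\log(1+|\mathcal N|)\le Cn\omega(\delta_n)$.

If $|v_i|\le1$, then $\chi_i(u_i+v_i)=\chi_i(\pi_{M+1}u_i+v_i)$. At most $|v|^2$ indices have $|v_i|>1$. Replacing $u$ by a net point $u'$ near $\pi_{M+1}u$ therefore changes the expression in $\Psi$ by at most $C_1(n\delta_n+|v|^2)$, where $C_1$ depends only on $B$ and $\theta$. Also
$$\chi_i(u'_i+v_i)^2\ge\tfrac12\chi_i(u'_i)^2-4B^2v_i^2.$$
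Choose $\eta$ so that $(C_1+4B^2\theta')\eta\le\theta'/2$ and $4B^2\eta\le\frac12$. Then
$$\Psi\le C_1n\delta_n+\max_{u'\in\mathcal N}(A_{u'})_++\max_{u'\in\mathcal N}B_{u'},$$
where
$$A_{u'}=\sum_i\epsilon_i\chi_i(u'_i)-\frac{\theta'}2\sum_i\chi_i(u'_i)^2,$$
$$B_{u'}=\sup_w\Big\{\sum_i\epsilon_i\big[\chi_i(u'_i+(G_0^{1/2}w)_i)-\chi_i(u'_i)\big]-\frac{\theta'}2|w|^2\Big\}\ge0.$$

*Step 4.* The inequality $\cosh s\le e^{s^2/2}$ gives $\mathbb Ee^{\theta'A_{u'}}\le1$.

For $B_{u'}$ we use the contraction inequality from the proof of [25, Theorem 4.12]. It states that
$$\mathbb EH\Big(\sup_{t\in\mathcal T}\{t_1+\epsilon\varphi(t_2)\}\Big)\le\mathbb EH\Big(\sup_{t\in\mathcal T}\{t_1+\epsilon t_2\}\Big)$$
for $\mathcal T\subset\mathbb R^2$, $H$ convex and increasing, and $\varphi$ a $1$-Lipschitz function with $\varphi(0)=0$. Apply it to each coordinate in turn, and then maximize over $w$. With a standard Gaussian vector $\mathbf g$, we obtain
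$$\mathbb Ee^{\theta'B_{u'}}\le\mathbb Ee^{2B^2\epsilon^\top G_0\epsilon}=\mathbb Ee^{2B\mathbf g^\top G_0^{1/2}\epsilon}\le\det(I-4B^2G_0)^{-1/2}\le e^{4B^2\operatorname{tr}G_0}.$$
By Jensen's inequality, each of the two maxima has expectation at most
$$\big(\log(1+|\mathcal N|)+4B^2\operatorname{tr}G_0\big)/\theta'.$$
Hence $\mathbb E\Psi\le Cn\omega(\delta_n)$. ∎
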